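\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}
\def\pf{\noindent{\bf Proof}\par}
\def\eop{\hfill$\Box$\par\bigskip}

\begin{document}

\title{Maximum Likelihood versus Combined Kernel\\ Estimators in Uniform Deconvolution:\\ a Transition at Tail Index Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the nonparametric maximum likelihood estimator (NPMLE) in the uniform deconvolution model with the combined kernel estimator of Van Es (2011), without assuming bounded support. Let the unknown density be comparable to a unimodal function, with tail probabilities of order $y^{-a}$. For $a>2$ we prove that the smoothed NPMLE and the combined estimator are asymptotically equal in local $L_1$ distance, over the full range of bandwidths, and that the NPMLE is efficient for smooth compactly supported linear functionals. Both statements fail for every $a<2$. If the tail of the density has a periodic modulation, however small, then the error of such a functional, multiplied by $n^{(1+a)/(4+a)}$, converges to a deterministic limit. We identify the limit through a convex variational problem and show that it does not vanish identically. This bias originates far out in the tails and is present everywhere on the line. The kernel estimator is free of it.
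\end{abstract}

\section{Introduction}

Suppose that we observe $X_i=Y_i+Z_i$, $i=1,\ldots,n$, where all $Y_i$ and $Z_i$ are independent, the $Y_i$ have an unknown distribution function $F$ with density $f$, and the $Z_i$ are uniform on $[0,1)$. The observations have density
\begin{equation}\label{conv}
g(x)=F(x)-F(x-1).
\end{equation}
Recovering $F$ or $f$ is the {\em uniform deconvolution} problem. Its special feature is that the convolution annihilates all functions of period one and mean zero. We recall three approaches.

\bigskip

{\em Fourier methods} have to be modified, because the characteristic function of the errors has zeros; see Hall and Meister (2007). For the same reason the efficiency theory of S\"ohl and Trabs (2012) does not apply.

\bigskip

{\em Inversion} uses the two formulas
\begin{equation}\label{inv}
F(x)=\sum_{j\ge 0}g(x-j)=1-\sum_{j\ge1}g(x+j).
\end{equation}
Substituting a kernel estimator of $g$, with kernel $w$ and bandwidth $h$, gives two estimators of $f(x)$. Van Es (2011) showed that their best convex combination has asymptotic variance
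\begin{equation}\label{vevar}
\frac1{nh^3}\,F(x)(1-F(x))\int w'(u)^2du .
\end{equation}
No condition on the tails of $F$ is needed for this. Inversion for more general errors is developed by Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). In the latter paper heavy tails affect the pointwise minimax rate for sums of several uniform errors, but not for a single one.

\bigskip

{\em Nonparametric maximum likelihood} was studied by Groeneboom and Jongbloed (2003), who proved asymptotic normality of the kernel smoothed NPMLE for regular densities with bounded support. Van Es (2011) evaluated their variance, found that it equals (\ref{vevar}), and concluded that the two estimators have the same limit distribution. Van de Geer (2000, Section 11.2) treats efficiency of the NPMLE of the mean. Groeneboom and Jongbloed (2025) give a recent account, with further results on smooth functionals for $F$ supported on an interval $[0,M]$.

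\bigskip

These results suggest that maximum likelihood finds the optimal combination of the inversion formulas by itself. Our aim is to determine when this is true. Let $P(|Y|>y)=O(y^{-a})$. For $a>2$ it is true under a weak shape condition: the difference of the two estimators is of smaller order than their standard deviation (Theorem \ref{light}).

For $a<2$ it is false, and the limit theory is of a different kind. Suppose that $f(y)$ behaves like $|y|^{-1-a}\rho(y)$ in the tails, with $\rho$ of period one. For the NPMLE $\hat F_n$ and smooth compactly supported $\varphi$ we prove that
$$
n^{(1+a)/(4+a)}\int\varphi\,d(\hat F_n-F)\to b(\varphi),
$$
where the functional $b$ is not random, and is zero only if $\rho$ is constant (Theorem \ref{limit}). So the NPMLE is not $\sqrt n$-consistent for these functionals, although (\ref{inv}) provides unbiased estimators that are averages of bounded variables. Smoothing does not remove the bias.

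Likelihood and least squares estimators are known to be suboptimal in some very large models; see Birg\'e and Massart (1993) and Kur et al.\ (2024). Here the parameter is a single monotone function, and the effect is closer to the incidental parameter bias of Neyman and Scott (1948). It is explained in Remark \ref{why}.

\bigskip

The proofs start from the usual characterization of the NPMLE (Groeneboom and Wellner 1992) and the bounded likelihood ratios used for convex models (Van de Geer 2000). The influence function is that of Groeneboom and Jongbloed (2003), written with the weights of Van Es. We localize the likelihood equations by a cutoff, a device that is also used for mixtures in the preprint arXiv:2612.29396. To identify the limit we borrow the div--curl and monotonicity arguments of homogenization theory; see Jikov, Kozlov and Oleinik (1994).

\section{Uniform deconvolution with unbounded support}

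\subsection{The estimators}

Let $\hat F_n$ maximize $\prod_i(F(X_i)-F(X_i-1))$ over all distribution functions. The maximizer is not unique, and our results hold for every measurable choice.

\medskip
\noindent{\bf Condition $W$}

{\em The function $w$ is symmetric, has integral one, vanishes outside $[-1,1]$ and has a Lipschitz derivative.}
\medskip

With $w_h=h^{-1}w(\cdot/h)$, the {\em smoothed NPMLE} is
$$
\hat f_{nh}(x)=\int w_h(x-y)\,d\hat F_n(y).
$$
The two inversion estimators are
$$
f^-_{nh}(x)=\frac1n\sum_{i=1}^n\sum_{j\ge0}w_h'(x-j-X_i),\qquad
f^+_{nh}(x)=-\frac1n\sum_{i=1}^n\sum_{j\ge1}w_h'(x+j-X_i).
$$
By (\ref{inv}) both have expectation $w_h*f(x)$ and, for $h<1/2$, variance at most $(nh^3)^{-1}\int w'^2$. The {\em combined estimator} is
$$
f_{nh}(x)=(1-\tilde F_n(x))f^-_{nh}(x)+\tilde F_n(x)f^+_{nh}(x),
$$
where $\tilde F_n(x)\in[0,1]$ is any consistent initial estimator of $F(x)$.

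We use the following conditions on $F$.

\medskip
\noindent{\bf Condition $T_a$}

{\em We have $F(-y)+1-F(y)=O(y^{-a})$ as $y\to\infty$.}

\medskip
\noindent{\bf Condition $U$}

{\em There are a bounded unimodal function $f_*$ and a constant $L$ such that $f_*\le f\le Lf_*$.}
\medskip

Condition $U$ involves no smoothness and allows any number of modes. It holds if $f$ is continuous, positive and eventually monotone in both tails. It also holds if $f$ is supported on an interval, on which it is bounded and bounded away from zero. Throughout, $I$ is a compact interval on which $0<F<1$.

\subsection{Light tails}

For a differentiable function $\varphi$ with compact support put
\begin{equation}\label{theta}
\theta_F(x)=\sum_{j\in\mathbb Z}\varphi'(x+j)\big(F(x+j)-1_{\{j\ge0\}}\big).
\end{equation}

\begin{thm}\label{light}
Assume Conditions $U$ and $T_a$ with $a>2$.

\noindent{\rm(i)} Under Condition $W$, as $n\to\infty$, $h\to0$ and $nh^3\to\infty$,
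$$
\sqrt{nh^3}\ \ex\int_I|\hat f_{nh}(x)-f_{nh}(x)|\,dx\to0 .
$$
{\rm(ii)} If $\varphi$ is twice continuously differentiable with support in $I$, then
$$
\sqrt n\int\varphi\,d(\hat F_n-F)=\frac1{\sqrt n}\sum_{i=1}^n\theta_F(X_i)+o_P(1)
\convd N\Big(0,\int\theta_F^2\,g\Big),
$$
and $\theta_F$ is the efficient influence function.
\end{thm}

The conditions on $h$ are just those under which the bias and the variance (\ref{vevar}) tend to zero. If the support of $\varphi$ has length at most one, the variance in (ii) is $\int\varphi'^2F(1-F)$.

\subsection{Heavy tails}

For $0<a<2$ define
$$
r_n=n^{-(1+a)/(4+a)},
$$
which is of larger order than $n^{-1/2}$. We first give a general upper bound.

\begin{thm}\label{upper}
Assume Conditions $U$ and $T_a$ with $0<a<2$. There is a constant $C$ such that, for all $n$ and all twice continuously differentiable $\varphi$ with support in $I$,
$$
\ex\Big|\int\varphi\,d(\hat F_n-F)\Big|\le C\,\|\varphi''\|_\infty\,r_n .
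$$
\end{thm}

The limit on this scale can be found under the next condition, which implies $U$ and $T_a$.

\medskip
\noindent{\bf Condition $P$}

{\em The density $f$ is continuous and positive, and
$$
f(y)=c_0|y|^{-1-a}(\rho(y)+o(1)),\qquad |y|\to\infty .
$$
Here $0<a<2$, $c_0>0$, and $\rho$ is a positive, twice continuously differentiable function of period one with $\int_0^1\rho=1$.}
\medskip

Write $\gamma(z)=c_0|z|^{-1-a}$. Consider functions $v(z,u)$, $z>0$, of period one in $u$, whose weak derivative $v_z$ is locally square integrable. We take $z\mapsto v(z,\cdot)$ to be continuous in $L_2[0,1]$. Call $v$ {\em admissible} if $v/\gamma$ is bounded and, for every $z$, the distribution $\rho+v_u(z,\cdot)/\gamma(z)$ is a nonnegative measure. Let $\rho_v(z,\cdot)$ be the density of the absolutely continuous part of this measure, and define
\begin{equation}\label{Psi}
\Psi(v)=\int_0^\infty\!\!\int_0^1\Big\{\frac{v_z^2}{2\gamma}+\frac32\,\kappa\,\gamma^{1/3}\big(1-\rho_v^{2/3}\big)\Big\}\,du\,dz .
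\end{equation}
The inner integral is nonnegative by Jensen's inequality. The number $\kappa\in(0,\infty)$ is a universal constant, defined in terms of Brownian motions in Lemma \ref{rigid}. Our main result is the following.

\begin{thm}\label{limit}
Assume Condition $P$. Then $\Psi$ has a unique admissible minimizer $v^*$. For every twice continuously differentiable $\varphi$ with compact support the limit
$$
b(\varphi)=-\lim_{z\downarrow0}\int\varphi'(y)\,v^*(z,y)\,dy
$$
exists, and
$$
\ex\Big|\frac1{r_n}\int\varphi\,d(\hat F_n-F)-b(\varphi)\Big|\to0 .
$$
If $\rho$ is constant then $b=0$. If $\rho$ is not constant then $b(\varphi)>0$ whenever $\sum_j\varphi(\cdot+j)=\rho^{-1/3}$.
\end{thm}

The functional $b$ depends on $f$ only through $a$, $c_0$ and $\rho$, and it is invariant under integer shifts. Thus the NPMLE carries the same periodic error everywhere, also in regions where $f$ has no periodic component at all.

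\begin{cor}\label{cor}
Assume Conditions $P$ and $W$, with $\rho$ not constant, and let $I$ have length greater than one. There is a $c>0$ such that, for every sequence $h\to0$,
$$
P\Big(\int_I|\hat f_{nh}-w_h*f|\,dx\ge c\,r_n\Big)\to1 .
$$
In particular the conclusion of Theorem \ref{light}\,{\rm(i)} fails if $nh^3r_n^2\to\infty$.
\end{cor}

Such bandwidths exist for every $a<2$. So in neither part of Theorem \ref{light} can the number two be lowered.

\begin{rem}\label{why}{\rm
Informally, $\Psi$ arises as follows. By following the noise in the data, an estimator with local average density $\hat f$ gains $\frac32\kappa(n\hat f^2/g)^{1/3}$ in log likelihood per unit length. The gain is concave in $\hat f$, so it rewards flattening of the periodic component. This flattening is almost invisible in $g$. Beyond distance $N$ it costs of order $nN^{-2-a}$, whereas the gain on $[N,2N]$ is of order $n^{1/3}N^{(2-a)/3}$. The two balance at $N=n^{1/(4+a)}$, where $f$ is of order $r_n$. The resulting periodic error persists towards the centre, because removing it there would change $g$.}
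\end{rem}

\begin{rem}{\rm
Some questions remain open. Theorem \ref{light}\,(i) is a statement in mean over $x$, and we do not prove it at each fixed $x$. We do not treat $a=2$. For $a<2$ and constant $\rho$ we only show that the error is $o(r_n)$. We have no closed form for $\kappa$.}
\end{rem}

\section{An example}

Let $0<\lambda<1$ and let $f(y)$ be proportional to
$$
(1+y^2)^{-(1+a)/2}\,(1+\lambda\cos2\pi y).
$$
This density is positive and analytic. For $a>2$ Theorem \ref{light} applies. It also applies to the normal density in the simulation of Van Es (2011).

For $a=1$ we have a modulated Cauchy density. The plug-in estimator of $\int\varphi\,dF$, with $\varphi$ as at the end of Theorem \ref{limit}, has an error of exact order $n^{-2/5}$, however small $\lambda$ is. By (\ref{inv}) the estimator $-n^{-1}\sum_i\sum_{j\ge0}\varphi'(X_i+j)$ is unbiased, and its error is of order $n^{-1/2}$. With a kernel of order eight and $h=n^{-1/19}$, the $L_1(I)$ error of $f_{nh}$ is $O_P(n^{-8/19})$. That of $\hat f_{nh}$ is at least of the larger order $n^{-2/5}$, if $I$ is longer than one.

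For $a<1/5$ the loss already appears with a second order kernel and the standard bandwidth $h=n^{-1/7}$. The error of $f_{nh}$ is $O_P(n^{-2/7})$, whereas $n^{2/7}\int_I|\hat f_{nh}-f|\to\infty$ in probability.

\section{Proofs}

\subsection{The likelihood equations}

Let $G$ and $G_n$ be the distribution and the empirical distribution of the observations, and put $\nu_n=G_n-G$. We write $G\phi$ for $\int\phi\,dG$ and $\nabla B(x)$ for $B(x)-B(x-1)$. Constants $C$ do not depend on $n$, $h$, $\varphi$ or the truncation point $J$ below. Put
$$
\hat F=\hat F_n,\qquad e=\hat F-F,\qquad \hat g=\nabla\hat F,\qquad s=\frac{\hat g-g}{\hat g+g},
$$
with $0/0=0$, and define
$$
D(y)=1-\int_{[y,y+1)}\frac{dG_n}{\hat g},\qquad
d\Lambda=s^2(g+\hat g)\,dx+\frac{2s^2}{1+s}\,dG_n .
$$
Both are well defined, since $\hat g>0$ at the observations. The positive measure $\Lambda$ is a local version of the squared Hellinger distance. For right continuous $B$ of bounded variation, Fubini's theorem gives
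\begin{equation}\label{fub}
\int D\,dB=\int\nabla B\,dx-\int\frac{\nabla B}{\hat g}\,dG_n .
\end{equation}
Differentiating the likelihood in the direction of a point mass gives $D\ge0$. Taking $B=\hat F$ in (\ref{fub}) then shows that $D=0$ almost everywhere with respect to $\hat F$. Taking $B=\hat F(\cdot\wedge y)$ we get
\begin{equation}\label{sand}
G_n(y)\le\hat F(y)\le G_n(y+1).
\end{equation}
The same inequalities hold for $G$ and $F$.

\begin{lem}\label{linlem}
If $\nabla B=\theta g$ with $\theta$ bounded, then
\begin{equation}\label{lin}
\int\theta(\hat g-g)\,dx=\nu_n\theta+\int D\,dB+\int\theta\,d\Lambda-2\nu_n(\theta s).
\end{equation}
\end{lem}

\pf
Substitute $g/\hat g=1-2s+2s^2/(1+s)$ in (\ref{fub}), and use the identity $2sg=\hat g-g-s^2(g+\hat g)$ to evaluate $2G(\theta s)$.
\eop

Let $I_j=(j,j+1]$, $M_j=G(j+2)-G(j-1)$ and $\hat M_j=G_n(j+2)-G_n(j-1)$. By (\ref{sand}), $F$ and $\hat F$ give mass at most $M_j$ and $\hat M_j$ to $(j-1,j+1]$. On the closure of this interval $|e|\le M_j+|\nu_n(j-1)|+|\nu_n(j+2)|$. Under $T_a$ it follows that
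\begin{equation}\label{ebound}
\ex\Big(\sup_{[j-1,j+1]}|e|+\int_{(j-1,j+1]}|de|\Big)\le3M_j+C(1+|j|)^{-a/2}n^{-1/2}.
\end{equation}
Moreover, using H\"older's inequality on dyadic blocks for the second sum,
\begin{equation}\label{sums}
\sum_{|j|\ge J}M_j\le CJ^{-a},\qquad
\sum_{|j|\le J}M_j^{1/3}\le\begin{cases}C,&a>2,\\ CJ^{(2-a)/3},&a<2.\end{cases}
\end{equation}

\subsection{A local Hellinger bound}

We use three known results. The first two are Theorem 2.7.5 and Lemma 3.4.2 of Van der Vaart and Wellner (1996), and the third follows from Bousquet (2002).

(a) The monotone functions with values in $[0,1]$ have bracketing entropy $\log N_{[\,]}(\delta)\le C/\delta$ in $L_2$ of any probability measure.

(b) Let $S=\sup|\nu_n\phi|$ over a class with $|\phi|\le1$ and $G\phi^2<\delta^2$. Then $\ex S\le C(\mathcal I/\sqrt n+\mathcal I^2/(n\delta^2))$, where $\mathcal I=\int_0^\delta(1+\log N_{[\,]}(t))^{1/2}dt$ is computed in $L_2(G)$.

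(c) With probability at least $1-e^{-t}$ we have $S\le2\ex S+C\delta\sqrt{t/n}+Ct/n$.

\begin{lem}\label{peel}
Consider a class of functions bounded by one with $\log N_{[\,]}(\delta)\le K/\delta$ in $L_2(G)$, where $K\ge n^{-1/2}$. For $\eta,t>0$, with probability at least $1-2e^{-t}$, all its members satisfy
$$
|\nu_n\phi|\le\eta\,G\phi^2+C_\eta(1+t)(K/n)^{2/3}.
$$
\end{lem}

\pf
Let $\delta_k=2^k(K/n)^{1/3}$ for $k\ge0$, so that $\delta_0\ge n^{-1/2}$. Let $S_k$ be the supremum over $G\phi^2<\delta_k^2$. Here $\mathcal I\le\delta_k+2\sqrt{K\delta_k}$, so (b) gives $\ex S_k\le C2^k\delta_0^2$. Apply (c) with $t+k$ in place of $t$. With probability at least $1-2e^{-t}$ we get, for all $k$,
$$
S_k\le C\big(2^k+2^k\sqrt{t+k}+t+k\big)\delta_0^2\le\eta\delta_k^2/4+C_\eta(1+t)\delta_0^2 .
$$
The smallest $k$ with $G\phi^2<\delta_k^2$ satisfies $\delta_k^2/4\le G\phi^2+\delta_0^2$.
\eop

\begin{lem}\label{noise}
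If $\theta$ is not random, $|\theta|\le1$, and $\theta=0$ outside $(-J,J+1]$, then
$$
2\ex|\nu_n(\theta s)|\le\frac12\,\ex\int|\theta|\,d\Lambda+Cn^{-2/3}\sum_{|j|\le J}M_j^{1/3}.
$$
\end{lem}

\pf
It suffices to treat one cell $I_j$. We always have $|\nu_n(\theta s1_{I_j})|\le\hat M_j+M_j$. This settles the case $nM_j<1$, where $M_j\le n^{-2/3}M_j^{1/3}$.

Let $nM_j\ge1$. On the event $\hat M_j>2M_j$ the same bound is at most $3(\hat M_j-M_j)^2/M_j$, whose expectation is at most $3/n\le3n^{-2/3}M_j^{1/3}$. On the complement, $\hat g=g_1^2+g_2^2$ on $I_j$, where
$$
g_1(x)=(\hat F(x)-\hat F(j))^{1/2},\qquad g_2(x)=(\hat F(j)-\hat F(x-1))^{1/2}
$$
are monotone and bounded by $\sqrt{2M_j}$. The map $t\mapsto(t^2-g)/(t^2+g)$ is increasing on $[0,\infty)$ with Lipschitz constant at most $2/\sqrt g$. Hence brackets for $g_1$ and $g_2$ in $L_2(dx)$ give brackets of comparable size for $\theta s1_{I_j}$ in $L_2(G)$. By (a), Lemma \ref{peel} applies with $K=C\sqrt{M_j}$. Take $\eta=1/4$ and note that $G(\theta s1_{I_j})^2\le\int_{I_j}|\theta|\,d\Lambda$.
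\eop

For $a<2$ we write from now on
$$
N=n^{1/(4+a)},\qquad r=r_n=N^{-1-a},\qquad\mbox{so that}\quad nr=N^3 .
$$
Define $\varepsilon_J=n^{-2/3}$ if $a>2$, and $\varepsilon_J=n^{-2/3}(J\vee N)^{(2-a)/3}$ if $a<2$. In the second case $\varepsilon_N=r/N$.

\begin{lem}\label{energy}
Under Condition $T_a$, with $a>0$ and $a\ne2$, we have for all integers $J\ge1$
$$
x_J:=\ex\Big(\int_{(-J,J]}D\,dF+\Lambda((-J+1,J])\Big)\le C\varepsilon_J .
$$
\end{lem}

\pf
Let $\alpha_J(x)$ and $\hat\alpha_J(x)$ be the conditional probabilities of $-J<Y\le J$ given $X=x$, under $F$ and under $\hat F$. Both equal one on $(-J+1,J]$ and zero outside $(-J,J+1]$. Both are monotone on $I_J$ and on $I_{-J}$. For example, on $I_J$ the odds $\alpha_J/(1-\alpha_J)$ equal $(F(J)-F(x-1))/(F(x)-F(J))$. Where $g$ or $\hat g$ vanishes we choose versions with the same properties.

Applying (\ref{fub}) to the restriction of $\hat F$ to $(-J,J]$ gives $\int\hat\alpha_J(\hat g-g)=\nu_n\hat\alpha_J$. Subtract this from (\ref{lin}) for the restriction of $F$. We get
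\begin{equation}\label{local}
\int_{(-J,J]}D\,dF+\int\alpha_J\,d\Lambda-2\nu_n(\alpha_Js)
=\int(\alpha_J-\hat\alpha_J)(\hat g-g)-\nu_n(\alpha_J-\hat\alpha_J).
\end{equation}
In particular $x_J$ is finite. Put $M_J^*=M_J+M_{-J}$ and $\ell_J=\ex\int_{I_J\cup I_{-J}}|\hat g-g|$. The supremum of $|\nu_n|$ over subintervals of $I_j$ has expectation at most $C\sqrt{M_j/n}$, by the Dvoretzky--Kiefer--Wolfowitz inequality applied conditionally on $G_n(I_j)$. By monotonicity, the right side of (\ref{local}) therefore has absolute mean at most
\begin{equation}\label{bdry}
\ell_J+C\sqrt{M_J^*/n}.
\end{equation}
Since $|\hat g-g|=|s|(g+\hat g)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ell}
\ell_J\le\min\Big\{2M_J^*,\ \big(2M_J^*(x_{J+1}-x_J)\big)^{1/2}\Big\}.
\end{equation}

Fix $K$. By Lemma \ref{noise}, $x_J\le2\ell_J+A$ for $K\le J<2K$, where
$$
A=Cn^{-2/3}\sum_{|j|\le2K}M_j^{1/3}+CK^{-a/2}n^{-1/2}.
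$$
Suppose that $x_K>2A$. As $x_J$ is nondecreasing, $x_J\le4\ell_J$ for all these $J$. By (\ref{ell}) we then have $x_J\le8M_J^*$ and $x_{J+1}-x_J\ge x_J^2/(32M_J^*)$. Hence $1/x_J-1/x_{J+1}\ge1/(40M_J^*)$. Summation and the Cauchy--Schwarz inequality give $1/x_K\ge K^2/(40\sum_{J\ge K}M_J^*)$. So in all cases
$$
x_K\le2A+CK^{-2-a}.
$$
If $a>2$, let $K\to\infty$. If $a<2$ and $K\ge N$, each term on the right is at most $C\varepsilon_K$ by (\ref{sums}). Smaller $K$ follow by monotonicity.
\eop

By Lemmas \ref{noise} and \ref{energy}, a nonrandom $\theta$ that vanishes outside $(-J,J+1]$ satisfies
\begin{equation}\label{rem}
\ex\Big|\int\theta\,d\Lambda-2\nu_n(\theta s)\Big|\le C\|\theta\|_\infty\,\varepsilon_J .
\end{equation}

\subsection{Proof of Theorems \ref{light} and \ref{upper}}

Let $\varphi$ have support in $I$ and a Lipschitz derivative, and let $J$ be large. Let $H$ be the distribution function of $Y$ given $-J<Y\le J$, and define $\theta_H$ by (\ref{theta}) with $H$ in place of $F$. Put
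$$
P_k(y)=\sum_j|\varphi^{(k)}(y+j)|,\qquad q_J(y)=\alpha_J(y)-\alpha_J(y+1).
$$
The function $q_J$ is bounded by one, has variation at most four, and vanishes outside $[-J-1,-J+1]\cup[J-1,J+1]$. On these two intervals $\theta_H$ coincides with the periodic functions
\begin{equation}\label{pi}
\pi_-=\sum_j(\varphi'(H-1))(\cdot+j)\qquad\mbox{and}\qquad\pi_+=\sum_j(\varphi'H)(\cdot+j),
\end{equation}
respectively.

\begin{lem}\label{expand}
Under Conditions $U$ and $T_a$, $a\neq2$, we have
\begin{equation}\label{exp}
\int\varphi\,de=\nu_n\theta_F-\int\theta_Hq_Je\,dy+\int D\,dB+\Delta,
\end{equation}
where $B$ is nonrandom and absolutely continuous, and
\begin{align}
|B'|&\le CJ(P_1+P_2)f\,1_{[-J,J]},\label{b1}\\
\Big|\int\theta_Hq_Je\,dy\Big|&\le C\int P_0\,\big(|d(q_Je)|+|q_Je|\,dy\big),\label{b2}\\
\ex|\Delta|&\le C\|P_1\|_\infty\varepsilon_J+C\Big(\frac{J^{-a}}n\int_0^1P_1^2\Big)^{1/2}.\label{b3}
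\end{align}
\end{lem}

\pf
Let $\Sigma(y,t)=H(y\wedge t)-H(y)H(t)$ and
$$
B(y)=-(F(J)-F(-J))\sum_j\varphi'(y+j)\,\Sigma(y,y+j).
$$
For $t\in x+\mathbb Z$ we have $\Sigma(x,t)-\Sigma(x-1,t)=(1_{\{t\ge x\}}-H(t))\nabla H(x)$. Hence $\nabla B=\theta g$ with $\theta=\alpha_J\theta_H$. Since $\theta_H(y+1)-\theta_H(y)=\varphi'(y)$,
$$
\int\theta(\hat g-g)=\int(\theta(y)-\theta(y+1))e(y)\,dy=\int\varphi\,de+\int\theta_Hq_Je\,dy .
$$
So (\ref{lin}) gives (\ref{exp}) with $\Delta=\nu_n(\theta-\theta_F)+\int\theta\,d\Lambda-2\nu_n(\theta s)$.

We have $|\theta-\theta_F|\le P_1(CJ^{-a}+1-\alpha_J)$. As $X$ modulo one is uniform and independent of $Y$, this gives $G(\theta-\theta_F)^2\le CJ^{-a}\int_0^1P_1^2$. With (\ref{rem}) we obtain (\ref{b3}). For (\ref{b2}), write $\varphi'H=(\varphi H)'-\varphi H'$ in (\ref{pi}), do the same for $H-1$, and integrate by parts.

By Condition $U$, $f\le Lf(y)$ on at least one side of each point $y$. So for $|y|\le J$
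$$
0\le\Sigma(y,t)\le H(y)(1-H(y))\le CJf(y).
$$
If $y+j\in I$ and $j\le0$, the derivative of $\Sigma(y,y+j)=H(y+j)(1-H(y))$ is bounded by $C(1-H(y))+Cf(y)$. This is at most $CJf(y)$, because $H(y)\ge H(\min I)$ is bounded away from zero. The case $j>0$ is symmetric. This proves (\ref{b1}).
\eop

Given a large $K$, choose by (\ref{sums}) an integer $J\in[K,2K]$ with $M_J^*\le CK^{-1-a}$. Lemmas \ref{energy} and \ref{expand} and (\ref{ebound}) give
\begin{equation}\label{fixed}
\ex\Big|\int\varphi\,de-\nu_n\theta_F\Big|\le C\|\varphi''\|_\infty\big(K\varepsilon_K+K^{-1-a}+K^{-a/2}n^{-1/2}\big).
\end{equation}
For $a<2$ take $K=\lceil N\rceil$. Since $\ex|\nu_n\theta_F|\le C\|\varphi''\|_\infty n^{-1/2}$, this proves Theorem \ref{upper}.

For $a>2$ take $K\sim n^{2/(6+3a)}$. The first two terms in (\ref{fixed}) are then of order $n^{-2(1+a)/(6+3a)}$, and all three are $o(n^{-1/2})$. By (\ref{inv}), the expectation of $\theta_F(X)$ when $Y$ has any distribution $F_1$ is $\int\varphi\,d(F_1-F)$. So $G\theta_F=0$, and $\theta_F$ is a gradient of the functional. By (\ref{b1}), $f+tB'$ is a density for small $|t|$, and the score of this submodel is $\alpha_J\theta_H$. These scores tend to $\theta_F$ in $L_2(G)$ as $J\to\infty$. Hence $\theta_F$ is the efficient influence function, and Theorem \ref{light}\,(ii) follows.

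For part (i) take $\varphi=w_h(x-\cdot)$, $x\in I$, and apply Lemma \ref{expand} on a slightly larger interval. Now $\int\varphi\,de=\hat f_{nh}(x)-w_h*f(x)$, and
$$
\|P_1\|_\infty\le Ch^{-2},\qquad\int_0^1P_1^2\,dy\le Ch^{-3},\qquad\sup_y\int_IP_k(y)\,dx\le Ch^{-k}.
$$
Integrating (\ref{b1})--(\ref{b3}) over $x$ we obtain, in place of (\ref{fixed}),
$$
\ex\int_I|\hat f_{nh}-w_h*f-\nu_n\theta_F|\,dx\le C\big(K(nh^3)^{-2/3}+K^{-1-a}+K^{-a/2}(nh^3)^{-1/2}\big).
$$
With $K\sim(nh^3)^{2/(6+3a)}$ this is $o((nh^3)^{-1/2})$.

It remains to compare $\nu_n\theta_F$ with the combined estimator. We have
$$
f_{nh}(x)-w_h*f(x)=\nu_nU+(\tilde F_n(x)-F(x))(f^+_{nh}(x)-f^-_{nh}(x)),
$$
where $U(y)=\sum_j\varphi'(y+j)(F(x)-1_{\{j\ge0\}})$. As $f$ is bounded, $|U-\theta_F|\le ChP_1$, and so $\ex|\nu_n(U-\theta_F)|\le Ch(nh^3)^{-1/2}$. By the Cauchy--Schwarz inequality and dominated convergence, the last term has integrated absolute mean $o((nh^3)^{-1/2})$.
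\eop

\subsection{Proof of Theorem \ref{limit}}

Seen from a typical point at distance of order $N$, the likelihood equations converge to a system driven by Brownian motions. It involves, for $j\in\mathbb Z$, right continuous functions $\xi_j$, locally finite measures $m_j\ge0$, and continuous functions $D_j\ge0$ and $W_j$ on the line, such that
\begin{equation}\label{sys}
\begin{split}
d\xi_j&=dm_j-dm_{j-1},\\
dD_j&=(\xi_{j+1}-\xi_j)\,dt-d(W_{j+1}-W_j),\\
\int D_j\,dm_j&=0 .
\end{split}
\end{equation}
A {\em stationary solution} is a random solution with three properties. The $W_j$ are independent standard two-sided Brownian motions. The law of $(\xi,m,D,dW)$ is invariant under shifts of $j$ and $t$. The variables $\xi_0(0)^2$, $m_0[0,1]$ and $D_0(0)$ are integrable.

Let $\bar\xi$, $\bar m$ and $\bar D$ be the conditional expectations of $\xi_0(0)$, $m_0[0,1]$ and $D_0(0)$ given the shift invariant $\sigma$-field. Fix a smooth probability density $\omega$ with support in $(0,1)$, and put $\mathcal N=\int\omega\xi_0\,dW_0$. Integrals against $dW_j$ are defined pathwise, by partial integration. The next lemma is proved in Section \ref{stat}.

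\begin{lem}\label{rigid}
There is a constant $\kappa\in(0,\infty)$ such that every stationary solution satisfies $\bar D^3\bar m=\kappa^3$ almost surely. If $\mathcal N$ is integrable, then also
$$
\ex\xi_0(0)^2-\ex\mathcal N=\ex\bar\xi^2-\ex\bar D\bar m .
$$
\end{lem}

Step 1 shows that stationary solutions exist, so the lemma determines $\kappa$.

\bigskip
\noindent{\em Step 1. Local limits.}
For a base point $y\ne0$ put $z=y/N$, $\gamma=\gamma(z)$ and $x_j(t)=y+j+t/N$, and define
\begin{align*}
\xi_j(t)&=\frac N{r\sqrt\gamma}\,(\hat g-g)(x_j(t)),&
dm_j(t)&=\frac N{r\sqrt\gamma}\,d\hat F(x_j(t)),\\
D_j(t)&=N^2\sqrt\gamma\,D(x_j(t)),&
dW_j(t)&=\frac{N^2}{r\sqrt\gamma}\,d\nu_n(x_j(t)),\quad W_j(0)=0 .
\end{align*}
Let $y$ be uniform on $\{\epsilon N\le|y|\le RN\}$ and independent of the sample, for fixed $0<\epsilon<R$. In this range $g=r\gamma(1+o(1))$ and $g'=\nabla f=o(r)$. By (\ref{sand}) and Bernstein's inequality, $\hat g\le Cr$ throughout the range, outside an event of exponentially small probability. Lemma \ref{energy} and (\ref{sand}) then show that the integrals of $\xi_j^2$, $D_j$ and $dm_j$ over a compact set have bounded expectations.

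The first equation of (\ref{sys}) holds up to a term $o(1)\,dt$. So the supremum and the variation of $\xi_j$ on compact sets are tight. Since $nr=N^3$, the $W_j$ converge in distribution to independent standard Brownian motions, uniformly in $y$. By the definition of $D$,
$$
dD_j=d\sigma_{j+1}-d\sigma_j,\qquad d\sigma_j=\frac{r\gamma}{\hat g(x_j(t))}\,(\xi_j\,dt-dW_j),
$$
where $\hat g$ is positive. On compact sets the factor $r\gamma/\hat g$ tends to one in probability, both uniformly and in variation. So the second equation holds, in integrated form, up to a locally uniform $o_P(1)$. The third holds exactly.

Hence $(\xi,m,D,W)$ is tight, with local $L_2$ convergence for $\xi$, vague convergence for $m$, and locally uniform convergence to continuous limits for $D$ and $W$. All limits solve (\ref{sys}). By a diagonal argument, every subsequence has a further subsequence along which the image of $N^{-1}dy\times P$ under the map to
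$$
(y/N,\ y\bmod1,\ (\xi,m,D,W))
$$
converges weakly, on every range $\epsilon\le|z|\le R$, to a measure $dz\,du\,Q_{z,u}$. We work along such a subsequence. Replacing $y$ by $y+j+t/N$ changes the first two coordinates by $o(1)$ and shifts the third, up to factors $1+o(1)$. Therefore $Q_{z,u}$ is the law of a stationary solution for almost every $(z,u)$. We write $\langle\cdot\rangle$ for expectation under $Q_{z,u}$.

Next define
$$
\Lambda_n(y)=n\int\omega(N(x-y))\,d\Lambda(x),\qquad
\mathcal N_n(y)=2n\int\omega(N(x-y))s(x)\,d\nu_n(x).
$$
Locally $2N\sqrt\gamma\,s(x_0(t))-\xi_0(t)\to0$ in probability, uniformly and in variation. So $\Lambda_n$ and $\mathcal N_n$ converge, jointly with the above, to $\int\omega\xi_0^2\,dt$ and $\mathcal N$.

We claim that $\mathcal N_n$ is uniformly integrable. Let $V$ be one plus the variation plus the squared $L_2$ norm of $Ns(x_0(\cdot))$ on $[0,1]$. Its expectation is bounded, by Lemma \ref{energy} and because $s$ is Lipschitz in $(\hat g,g)$ with constant $C/r$. By (a), the functions on $[y,y+1/N]$ with supremum and variation at most $2^i/N$ have entropy at most $C2^in^{-1/2}/\delta$ in $L_2(G)$. Apply Lemma \ref{peel} to those that are also bounded by one, for each $i\ge0$, with $t+i$ in place of $t$. For every $\eta>0$ this gives
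$$
|\mathcal N_n|\le\eta V+C_\eta TV^{3/4},
$$
with a variable $T$ that has exponential tails uniformly in $n$. By H\"older's inequality $TV^{3/4}$ is bounded in $L_{8/7}$. The claim follows.

\bigskip
\noindent{\em Step 2. The mean profile.}
By (\ref{ebound}), $\ex|e(y)|/r\le C\gamma(y/N)+o(1)$. So, along a further subsequence, there is a function $v$ with $|v|\le C\gamma$ such that
$$
\frac1{Nr}\int\zeta(y/N,y)\,\ex e(y)\,dy\to\iint\zeta v\,du\,dz
$$
for all continuous $\zeta$ that are periodic in $u$ and compactly supported in $z\ne0$. For smooth $\zeta$, summation and integration by parts give
\begin{align*}
\frac1r\,\ex\int\zeta(y/N,y)(\hat g-g)\,dy&\to-\iint\zeta_zv,\\
\frac1{Nr}\,\ex\int\zeta(y/N,y)\,d\hat F&\to\iint(\zeta\gamma\rho-\zeta_uv).
\end{align*}
The first limit also equals $\iint\zeta\sqrt\gamma\langle\bar\xi\rangle$, since $\xi$ is bounded in $L_2$. For $\zeta\ge0$ the second is at least $\iint\zeta\sqrt\gamma\langle\bar m\rangle$, by Fatou's lemma. Thus $v^\pm(z,u)=v(\pm z,u)$, $z>0$, are admissible, and almost everywhere
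\begin{equation}\label{macro}
v_z=\sqrt\gamma\,\langle\bar\xi\rangle,\qquad\langle\bar m\rangle\le\sqrt\gamma\,\rho_v .
\end{equation}

\bigskip
\noindent{\em Step 3. The profile minimizes $\Psi$.}
Let $R\ge1$, $\chi(z)=\min\{1,(2-|z|/R)_+\}$ and $\chi_n(y)=\chi(y/N)$. In this step $C$ does not depend on $R$ or $\epsilon$. By (\ref{ell}), (\ref{sums}) and Lemma \ref{energy},
\begin{equation}\label{ellsum}
\sum_{RN\le J\le2RN}\ell_J\le C\big((RN)^{-a}\varepsilon_{2RN}\big)^{1/2}\le CR^{1/3}r .
\end{equation}
Average (\ref{local}) over these $J$, take expectations, and multiply by $N/r=n/N^2$. By (\ref{bdry}) and (\ref{ellsum}) the right side becomes at most $CR^{-2/3}+o(1)$. The averages of $1_{(-J,J]}$ and $\alpha_J$ differ by $O(1/N)$ from $\chi_n$, and from its convolution with $N\omega(N\cdot)$. By Lemma \ref{energy} and (\ref{rem}) these differences are negligible. So
\begin{equation}\label{avg}
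\frac Nr\,\ex\int\chi_nD\,dF+\frac1N\int\chi_n(y)\,\ex\big(\Lambda_n(y)-\mathcal N_n(y)\big)dy\le CR^{-2/3}+o(1).
\end{equation}
By Lemma \ref{noise} and (\ref{sums}), the range $|y|\le\epsilon N$ contributes at least $-C\epsilon^{(2-a)/3}+o(1)$ to the left side.

Let $\tilde v$ be smooth, even in $z$, and zero near $z=0$. Assume that $|\tilde v|\le C_1\gamma$ and $\rho_{\tilde v}=\rho+\tilde v_u/\gamma\ge0$ for $|z|\le2R$. Apply (\ref{lin}) to $B(y)=r(\chi\tilde v)(y/N,y)$. Here $N\theta=N\nabla B/g$ is bounded, and it equals $(\chi\tilde v)_z/\gamma+o(1)$ outside a bounded number of cells. So by (\ref{rem}) and Step 2,
$$
\frac Nr\,\ex\int D\,dB\to\iint\frac{(\chi\tilde v)_z\,v_z}\gamma .
$$
By (\ref{ellsum}) the part containing $\chi'$ is at most $CC_1R^{-2/3}$ in absolute value. Add this relation to (\ref{avg}), with $\epsilon$ so small that $\tilde v=0$ for $|z|\le\epsilon$. For $|y|>\epsilon N$ we have $\chi_nf+B'=r(\chi\gamma\rho_{\tilde v}+o(1))$. We use Fatou's lemma for $D$ and $\Lambda_n$, uniform integrability for $\mathcal N_n$, and then the identity in Lemma \ref{rigid}. The result is
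\begin{equation}\label{key}
\iint_{|z|>\epsilon}\chi\Big\{\big\langle\bar D(\sqrt\gamma\rho_{\tilde v}-\bar m)\big\rangle+\langle\bar\xi^2\rangle-\frac{\tilde v_zv_z}\gamma\Big\}
\le C\epsilon^{(2-a)/3}+C(1+C_1)R^{-2/3}.
\end{equation}

By Lemma \ref{rigid}, $\bar D$ is the derivative at $\bar m$ of the concave function $\frac32\kappa m^{2/3}$. With Jensen's inequality and (\ref{macro}) this gives
$$
\big\langle\bar D(\sqrt\gamma\rho_{\tilde v}-\bar m)\big\rangle\ge\frac32\,\kappa\gamma^{1/3}\big(\rho_{\tilde v}^{2/3}-\rho_v^{2/3}\big).
$$
Writing $\var\bar\xi$ for the variance under $Q_{z,u}$, we also have
$$
\langle\bar\xi^2\rangle-\frac{\tilde v_zv_z}\gamma\ge\var\bar\xi+\frac{v_z^2-\tilde v_z^2}{2\gamma}.
$$
Let $\Psi_\chi$ denote (\ref{Psi}) with the extra weight $\chi$. Letting $\epsilon\downarrow0$ in (\ref{key}) we find
\begin{equation}\label{min}
\iint\chi\var\bar\xi+\Psi_\chi(v^+)+\Psi_\chi(v^-)\le2\Psi_\chi(\tilde v)+C(1+C_1)R^{-2/3}.
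\end{equation}

We now remove the restrictions on $\tilde v$. First let $\tilde v$ be admissible and zero near $z=0$. Mollify $(1-\eta)\tilde v$ in both variables. As $\gamma\rho$ is continuous and positive, a sufficiently fine mollification satisfies the constraint for $z\le2R$. As $\eta$ and the width tend to zero, the $z$-derivatives converge locally in $L_2$ and the densities converge almost everywhere to $\rho_{\tilde v}$. By Fatou's lemma (\ref{min}) holds for $\tilde v$, and we may let $R\to\infty$.

Next let $\tilde v$ be any admissible function with $\Psi(\tilde v)<\infty$. Let $\vartheta$ increase smoothly from zero to one on $[1,2]$ and be constant elsewhere. For $z\le\epsilon$ replace $\tilde v$ by $\vartheta(z/\epsilon')\tilde v(\epsilon,u)$, where $2\epsilon'<\epsilon$. The new function is admissible, because $\gamma$ decreases. The value of $\Psi$ increases by at most
$$
C\,(\epsilon')^{a}\,\|\tilde v(\epsilon,\cdot)\|_\infty^2+C\int_0^\epsilon\gamma^{1/3}\,dz,
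$$
which can be made arbitrarily small since $0<a<2$. We conclude that
$$
\iint\var\bar\xi+\Psi(v^+)+\Psi(v^-)\le2\inf\Psi .
$$
The infimum is finite, as the function $\vartheta(z)\gamma(z)\int_0^u(1-\rho)$ shows. Hence $v^+$ and $v^-$ are minimizers and $\var\bar\xi=0$ almost everywhere. The functional $\Psi$ is convex, and strictly convex in $v_z$, and admissible functions vanish at infinity. So the minimizer $v^*$ is unique, and $v^+=v^-=v^*$.

\bigskip
\noindent{\em Step 4. Convergence of the functional.}
Let $\pi$ be continuous and periodic, and let $J$ and $J'$ be integers with $J/N\to\epsilon\in(0,1)$ and $J'/N\to R$. Then
\begin{equation}\label{tele}
\frac1r\int_{J'-1}^{J'}\pi e-\frac1r\int_{J-1}^J\pi e=\frac1r\int_J^{J'}\pi(\hat g-g)=\frac1N\int_J^{J'}\pi\sqrt\gamma\,\xi_0(0)\,dy .
\end{equation}
With an error that tends to zero in mean, we may replace $\xi_0(0)$ by the average $\xi^K$ of $\xi_j(t)$ over $|j|,|t|\le K$. For continuous $p(z,u)$, Step 1 gives
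$$
\frac1N\int_J^{J'}\ex|\sqrt\gamma\,\xi^K-p(y/N,y)|\,dy\to\int_\epsilon^R\!\!\int_0^1\big\langle|\sqrt\gamma\,\xi^K-p|\big\rangle\,du\,dz .
$$
By Step 3 we have $\sqrt\gamma\,\bar\xi=v^*_z$ almost surely. So, by the mean ergodic theorem, the right side tends to $\iint|v_z^*-p|$ as $K\to\infty$. This can be made arbitrarily small. Therefore (\ref{tele}) converges in mean to $\int_0^1\pi\,(v^*(R,u)-v^*(\epsilon,u))\,du$. Letting $R\to\infty$ and using (\ref{ebound}), we obtain
\begin{equation}\label{trace}
\frac1r\int_{J-1}^J\pi e\,dy\to\int_0^1\pi(u)v^*(\epsilon,u)\,du\qquad\mbox{in mean}.
\end{equation}
The same holds for the integral over $[-J-1,-J]$. The limit does not depend on the subsequence, so (\ref{trace}) holds along the full sequence.

As in (\ref{ellsum}), the sum of $\ell_J$ over $\epsilon N\le J\le2\epsilon N$ is $O(r)$. So we can choose $J\in[\epsilon N,\epsilon N+\sqrt N]$ with $\ell_J=o(r)$. We use Lemma \ref{expand} with this $J$. The sum $q_J(y)+q_J(y+1)$ equals $1$ on $(J-1,J)$ and $-1$ on $(-J-1,-J)$. Hence
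$$
\int\theta_Hq_Je\,dy=\int_{J-1}^J\pi_+e\,dy-\int_{-J-1}^{-J}\pi_-e\,dy
$$
up to a term with absolute mean $O(\ell_J)$. The functions $\pi_\pm$ converge uniformly as $J\to\infty$, and $\pi_+-\pi_-=\sum_j\varphi'(\cdot+j)$. By (\ref{trace}), $r^{-1}\int\theta_Hq_Je$ tends in mean to $\int\varphi'(y)v^*(\epsilon,y)\,dy$.

In (\ref{exp}) the terms $\nu_n\theta_F$ and $\Delta$ are $o(r)$ in mean. By (\ref{b1}), $\ex|\int D\,dB|\le C\|\varphi''\|_\infty J\varepsilon_N$, and $J\varepsilon_N\sim\epsilon r$. Thus
$$
\limsup_{n\to\infty}\ \ex\Big|\frac1r\int\varphi\,de+\int\varphi'(y)v^*(\epsilon,y)\,dy\Big|\le C\|\varphi''\|_\infty\,\epsilon .
$$
It follows that $\int\varphi'v^*(\epsilon,\cdot)$ is Cauchy as $\epsilon\downarrow0$. So $b(\varphi)$ exists and the stated convergence holds.

\bigskip
\noindent{\em Step 5. The limit does not vanish.}
If $\rho=1$ then $\Psi(0)=0$, so $v^*=0$. Otherwise $\int_0^1\rho^{2/3}<1$, and $\Psi(0)=\infty$ because $\gamma^{1/3}$ is not integrable at infinity. So $v^*_z$ is not identically zero.

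We compare $v^*$ with a copy moved towards the origin. Change variable to $\tau=\int_0^z\gamma^{-2/3}$, and regard $\gamma$ and $v$ as functions of $\tau$. Then
$$
\Psi(v)=\int_0^\infty\Big\{\frac12\gamma^{-5/3}\|v_\tau\|_2^2-S(\gamma,v(\tau))+\frac32\kappa\gamma\Big(1-\int_0^1\rho^{2/3}\Big)\Big\}d\tau,
$$
where, with $v_u^{ac}$ the absolutely continuous part of $v_u$,
$$
S(\gamma,v)=\frac32\,\kappa\gamma\int_0^1\big((\rho+v_u^{ac}/\gamma)^{2/3}-\rho^{2/3}\big)du .
$$
We have $|S|\le\frac32\kappa\gamma$. By concavity $S$ is nondecreasing in $\gamma$. Since the singular part of $v_u$ is nonnegative, concavity also gives
\begin{equation}\label{tangent}
S(\gamma,v)\le\kappa\int_0^1\rho^{-1/3}v_u^{ac}\,du\le-\kappa\int_0^1(\rho^{-1/3})'\,v\,du .
\end{equation}

For $\eta>0$ the function $v^*(\tau+\eta)$ is admissible, because $\gamma$ decreases. Moreover
$$
S(\gamma(\tau),v^*(\tau+\eta))\ge S(\gamma(\tau+\eta),v^*(\tau+\eta)).
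$$
Compare the integrals defining $\Psi(v^*(\cdot+\eta))$ and $\Psi(v^*)$ over $(0,T)$, and let $T\to\infty$. The boundary term at $T$ vanishes since $S\to0$. Minimality of $v^*$ then gives
$$
\int_0^\eta S(\gamma(\tau),v^*(\tau))\,d\tau\ge\frac12\int_\eta^\infty\big(\gamma(\tau)^{-5/3}-\gamma(\tau-\eta)^{-5/3}\big)\|v^*_\tau\|_2^2\,d\tau .
$$
Divide by $\eta$ and let $\eta\downarrow0$. If $\sum_j\varphi(\cdot+j)=\rho^{-1/3}$, then (\ref{tangent}) and Fatou's lemma yield
$$
\kappa\,b(\varphi)\ge\frac12\int_0^\infty\frac{d\gamma^{-5/3}}{d\tau}\,\|v_\tau^*\|_2^2\,d\tau>0 .
$$
\eop

\subsection{Proof of Corollary \ref{cor}}

Since $I$ is longer than one, it contains the support of a smooth function whose integer translates sum to one. Let $\varphi$ be the product of this function and $\rho^{-1/3}$. Then
$$
\int\varphi\,(\hat f_{nh}-w_h*f)\,dx=\int\varphi\,de+\int(w_h*\varphi-\varphi)\,de .
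$$
The last term is $o_P(r_n)$ by Theorem \ref{upper}, applied on a larger interval, since $w_h*\varphi''\to\varphi''$ uniformly. By Theorem \ref{limit} the first claim holds with $c=b(\varphi)/(2\|\varphi\|_\infty)$. The second follows because $\ex\int_I|f_{nh}-w_h*f|\le C(nh^3)^{-1/2}$.
\eop

\section{The stationary likelihood equations}\label{stat}

In this section we prove Lemma \ref{rigid}. The increments of the $W_j$ are ergodic under the shifts. Hence almost every ergodic component of a stationary solution is again a stationary solution. It therefore suffices to consider ergodic solutions, for which $\bar\xi$, $\bar m$ and $\bar D$ are constants.

\bigskip
\noindent{\em Positivity.}
If $\bar D=0$ then $D_0\equiv0$, and by (\ref{sys}) the path $W_1-W_0$ is absolutely continuous. This is impossible. If $\bar m=0$ then the $\xi_j$ do not depend on $t$, and
$$
D_0(t)=D_0(0)+(\xi_1-\xi_0)t-(W_1-W_0)(t).
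$$
On one half line the linear term is nonpositive, and there $D_0$ takes negative values. This is also impossible. So $\bar D>0$ and $\bar m>0$.

\bigskip
\noindent{\em A sublinear potential.}
By the first equation of (\ref{sys}) there are functions $\Phi_j$ with
$$
\Phi_0(0)=0,\qquad d\Phi_j=dm_j-\bar m\,dt,\qquad\Phi_j-\Phi_{j-1}=\xi_j-\bar\xi .
$$
We claim that
\begin{equation}\label{sublin}
\sup_{|j|,|t|\le K}|\Phi_j(t)|=o_P(K),\qquad K\to\infty .
\end{equation}
By the ergodic theorem for the shift in $j$, the ratio $(\Phi_j(t)-\Phi_0(t))/j$ has a limit as $|j|\to\infty$, with mean zero. The limit does not depend on $t$, because the law of $\Phi_j(t)-\Phi_j(0)$ does not depend on $j$. So it is invariant under both shifts, and equals zero. In the same way $\Phi_0(t)/t\to0$. By stationarity, (\ref{sublin}) holds if $t$ is restricted to the multiples of $K/l$, for any fixed integer $l$. As $\Phi_j(t)+\bar mt$ is nondecreasing, the other values of $t$ add at most $\bar mK/l$. This proves the claim. It also follows that the variation of $\Phi_j$ on $[-K,K]$ is $O_P(K)$, uniformly in $|j|\le K$.

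\bigskip
\noindent{\em The identity.}
Let $\zeta$ be a smooth probability density with support in $(-1,1)^2$, and let $\zeta_j$ be the convolution of $\zeta(j/K,\cdot/K)$ with $\omega$. Multiply the second equation of (\ref{sys}) by $\zeta_j\Phi_j$. Integration and summation by parts give
\begin{equation}\label{dc}
\sum_j\int D_j\,d(\zeta_j\Phi_j)=\sum_j\int\big\{\zeta_j(\xi_j-\bar\xi)+(\zeta_j-\zeta_{j-1})\Phi_{j-1}\big\}(\xi_j\,dt-dW_j).
\end{equation}
Both $\zeta_j'$ and $\zeta_j-\zeta_{j-1}$ are $O(1/K)$. By (\ref{sublin}), the terms $D_j\zeta_j'\Phi_j$ and $(\zeta_j-\zeta_{j-1})\Phi_{j-1}\xi_j$ contribute $o_P(K^2)$. The functions $\zeta_j\bar\xi$ and $(\zeta_j-\zeta_{j-1})\Phi_{j-1}$ have variation $O_P(1)$ uniformly in $j$, so their integrals against $dW_j$ sum to $O_P(K^{3/2})$. Finally, $K^{-2}\sum_j\int\zeta_j\xi_j\,dW_j$ is a weighted average of shifts of $\mathcal N$. Divide (\ref{dc}) by $K^2$, and use $\int D_j\,dm_j=0$ and the mean ergodic theorem. We get
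$$
-\bar D\bar m=\ex\xi_0(0)^2-\bar\xi^2-\ex\mathcal N,
$$
which is the second statement of the lemma.

\bigskip
\noindent{\em Monotonicity.}
Take a second ergodic solution, marked by a star, and couple the two so that they have the same $W$. In the difference of their equations the noise cancels. Write $\delta D=D-D^*$, and similarly for the other quantities. As in (\ref{dc}), and with the same bounds on the terms containing derivatives of $\zeta$,
$$
\sum_j\int\zeta_j\,\delta D_j\,(d\delta m_j-\delta\bar m\,dt)=\sum_j\int\zeta_j(\delta\xi_j-\delta\bar\xi)\,\delta\xi_j\,dt+o_P(K^2).
$$
By the ergodic theorem for each solution separately, the right side equals
$$
\sum_j\int\zeta_j(\delta\xi_j-\delta\bar\xi)^2dt+o_P(K^2).
$$
By the third equation of (\ref{sys}), $\delta D_j\,d\delta m_j=-D_j\,dm_j^*-D_j^*\,dm_j\le0$. So the left side is at most $-K^2\,\delta\bar D\,\delta\bar m+o_P(K^2)$. It follows that
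\begin{equation}\label{mono}
(\bar D-\bar D^*)(\bar m-\bar m^*)\le0 .
\end{equation}

\bigskip
\noindent{\em Scaling.}
For $c>0$ the processes
$$
c\,\xi_j(c^2t),\qquad c\,m_j(c^2\,\cdot\,),\qquad c^{-1}D_j(c^2t),\qquad c^{-1}W_j(c^2t)
$$
form another ergodic solution, in which $\bar m$ and $\bar D$ are replaced by $c^3\bar m$ and $\bar D/c$. Suppose that two ergodic solutions satisfy $\bar D^3\bar m>(\bar D^*)^3\bar m^*$. Choose $c$ with $\bar m^*/\bar m<c^3<(\bar D/\bar D^*)^3$. After rescaling the first solution we have both $\bar m>\bar m^*$ and $\bar D>\bar D^*$, contradicting (\ref{mono}). Hence $\bar D^3\bar m$ has the same value $\kappa^3\in(0,\infty)$ for all ergodic solutions.
\eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}

\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\em Ann. Statist.} 49, 615--649.

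\item Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. {\em Probab. Theory Related Fields} 97, 113--150.

\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\em C. R. Math. Acad. Sci. Paris} 334, 495--500.

\item Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.

\item Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. {\em Statist. Neerlandica} 57, 136--157.

\item Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

\item Groeneboom, P. and Wellner, J.A. (1992). {\em Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, Basel.

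\item Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. {\em Ann. Statist.} 35, 1535--1558.

\item Jikov, V.V., Kozlov, S.M. and Oleinik, O.A. (1994). {\em Homogenization of Differential Operators and Integral Functionals}. Springer, Berlin.

\item Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. {\em Ann. Statist.} 52. arXiv:2006.02044.

\item {\em Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models} (2026). Preprint, arXiv:2612.29396.

\item Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. {\em Econometrica} 16, 1--32.

\item S\"ohl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. {\em Electron. J. Statist.} 6, 2486--2518.

\item Van de Geer, S. (2000). {\em Empirical Processes in M-Estimation}. Cambridge University Press.

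\item Van der Vaart, A.W. and Wellner, J.A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.

\item Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} 65, 275--296. arXiv:math/0211079.

\end{list}

\end{document}
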